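\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bH}{\mathbb H}
\newcommand{\bV}{\mathbb V}
\newcommand{\bL}{\mathbb L}
\newcommand{\bX}{\mathbb X}
\newcommand{\bE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\fD}{\mathfrak D}
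\newcommand{\fm}{\mathfrak m}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fc}{\mathfrak c}
\newcommand{\sM}{\mathsf M}
\newcommand{\be}{\mathbf e}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title[One generic actuator for 3D CBFEs]{Global approximate controllability by one generic localized actuator for three-dimensional convective Brinkman--Forchheimer equations with superquadratic drag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the 3D convective Brinkman--Forchheimer equations with drag $\beta|\fm|^{r-1}\fm$, $r>2$, in a bounded $C^2$ domain with no-slip walls. The viscosity and $\beta$ are arbitrary positive numbers, and the critical exponent $r=3$ is included. The control force is $\gamma(t)g(x)$, where $\gamma$ is a real function of time and the fixed profile $g$ is supported in a prescribed nonempty open set $\omega$. We prove that, for all $g$ in a dense $G_\delta$ subset of $\bL^2(\omega)$, the system is globally approximately controllable in every positive time. The control can also be chosen so that every weak solution follows a prescribed solenoidal path, with an arbitrarily small error in $L^p(0,T;\bL^2)$, $p<r$. The good profiles include a dense family of smooth ones. The main step is a theorem of Stone--Weierstrass type: a single localized field generates the whole energy space under the Leray-projected drag.
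\end{abstract}

\maketitle

\section{Introduction}

Let $\fD\subset\R^3$ be a bounded connected open set with $C^2$ boundary, and let $\omega\subset\fD$ be nonempty and open. We ask how much of a flow in $\fD$ can be prescribed when the only input is one real function of time. The flow obeys the convective Brinkman--Forchheimer equations (CBFEs)
\begin{equation}\label{cbf}
\left\{
\begin{aligned}
\partial_t\fm-\mu\Delta\fm+(\fm\cdot\nabla)\fm+\alpha\fm+\beta|\fm|^{r-1}\fm+\nabla\pi&=h+\gamma(t)g(x)&&\text{in }\fD\times(0,T),\\
\nabla\cdot\fm&=0&&\text{in }\fD\times(0,T),\\
\fm&=0&&\text{on }\partial\fD\times(0,T),\\
\fm(0)&=\fm_0&&\text{in }\fD.
\end{aligned}\right.
\end{equation}
The unknowns are the velocity $\fm$ and the pressure $\pi$. The force $h$ is given, the \emph{actuator profile} $g$ vanishes outside $\omega$, and $\gamma$ is the control. Unless stated otherwise,
\begin{equation}\label{par}
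\mu>0,\qquad \beta>0,\qquad \alpha\ge0,\qquad r>2.
\end{equation}
The case $r=3$ is called critical. See \cite{GM,HR} for the theory of weak solutions.

For $r=3$ and $2\beta\mu>1$, Kinra and Cipriano \cite{KC} studied the velocity tracking functional
\begin{equation}\label{cost}
\mathcal J_\lambda(f,\fm)=\frac12\int_0^T\|\fm-\fm_d\|_2^2\dd t+\frac\lambda2\int_0^T\|f\|_2^2\dd t
\end{equation}
over a bounded closed convex set of forces $f$. They obtained optimal pairs and first-order conditions. Such conditions describe the best force in a class, but they do not tell us how large the class must be for the flow to come near $\fm_d$. We show that forces along one generic line in $\bL^2(\omega)$ are enough.

Local exact controllability to trajectories of the critical CBFEs, with arbitrary forces supported in $\omega$, is due to Kumar and Mohan \cite{KM}. For the Navier--Stokes equations (NSEs) with no-slip walls, global controllability from $\omega$ was recently proved by Huang, Liu and Zhuo \cite{HLZ} and by Liao, L\"u, Wang and Zhang \cite{LLWZ}. They can also fix the direction of the force. Its amplitude is still a free function of $(x,t)$, so the space of profiles has infinite dimension.

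Control by finitely many Fourier modes goes back to Agrachev and Sarychev \cite{AS} and, in three dimensions, to Shirikyan \cite{Sh}. Agrachev \cite[Section 7]{Ag} asked whether the force can be both localized and finite-dimensional. After partial progress in \cite{NR}, Buffe, Duca and Parada \cite{BDP} answered this for the NSEs on the torus, with $24$ specially chosen profiles in dimension three. Their computation uses the commutation of the Leray projection with derivatives, which fails in a bounded domain. Tracking of a whole path by low-dimensional forces has been studied for quadratic systems in the weak relaxation norm \cite{Ne15,RT}. Here we treat the CBFEs in a bounded three-dimensional domain, use a single profile, and track in a strong norm. The drag is essential to the proof, and we make no controllability claim for the NSEs.

The basic mechanism is a scaling argument of Jurdjevic and Kupka \cite{JK}, carried over to parabolic equations in \cite{GHM,Ne21}. Suppose that a velocity $MZ$ is added to the flow and removed after a time $M^{-r}$. For large $M$, the drag leaves behind the increment $-\beta\cC(Z)$, where $\cC(Z)=\cP(|Z|^{r-1}Z)$ and $\cP$ is the Leray projection. We want to iterate this from $Z=\cP g$. There are three difficulties.

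First, the fields $Z$ slip along the wall. For $r=3$, one pulse creates a boundary layer that is not small in energy. We replace the pulse by a fast oscillation whose mean is zero and whose signed $r$-th power has nonzero mean.

Second, the nonlocal operator $\cP$ intervenes after each product, and there is only one generator. This is the main difficulty. We place in $g$ a small ring on which $\cP g$ swirls at its maximal speed. The swirling fields in the ring then form the top eigenspace of the linearized drag. On this eigenspace we find a commutative algebra, which supplies rapidly oscillating fields. At high frequency $\cP$ acts pointwise. We can therefore form ordinary products, remove the oscillation again, and apply the Stone--Weierstrass theorem in the ring.

Third, we must leave $\omega$. For this we prove a unique continuation statement by testing the drag on harmonic gradients. The exponential separation between an interior point and the wall comes from the linearized local Calder\'on problem \cite{DKSU}; see also \cite{CF}. Fast localized oscillations were used for the NSEs in \cite{HLZ,LLWZ}, and \cite{HLZ} also uses a duality argument of Calder\'on type. A division into a local saturation step and a global step appears in \cite{BDP}.

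\subsection*{Main result}
The solenoidal spaces $\bH=\widetilde\bL^2$ and $\widetilde\bL^q$ are recalled in Section \ref{s2}. Weak solutions are those of Leray--Hopf type (Definition \ref{weak}), and we do not assume that they are unique.

\begin{theorem}\label{main}
Assume \eqref{par}. There is a dense $G_\delta$ set $\mathcal G\subset\bL^2(\omega)$ such that each $g\in\mathcal G$ has the following property. Let
\[
T>0,\quad h\in L^2(0,T;\bL^2(\fD)),\quad \fm_0,\fm_T\in\bH,\quad \fm_d\in L^p(0,T;\widetilde\bL^q),
\]
where $1\le p<r$ and $2\le q\le r+1$. For every $\varepsilon>0$ there is $\gamma\in C_c^\infty((0,T);\R)$ such that every weak solution of \eqref{cbf} satisfies
\[
\|\fm(T)-\fm_T\|_2+\|\fm-\fm_d\|_{L^p(0,T;\bL^q(\fD))}<\varepsilon .
\]
Moreover, $\mathcal G$ contains a subset of $C_c^\infty(\omega;\R^3)$ that is dense in $\bL^2(\omega)$ and independent of $\mu,\alpha,\beta$.
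\end{theorem}

The proof rests on the following statement, in which time plays no role.

\begin{theorem}\label{sat}
Let $r>2$. There is a set $\mathcal G_0\subset C_c^\infty(\omega;\R^3)$, dense in $\bL^2(\omega)$, with the following property. If $g\in\mathcal G_0$ and $\bE$ is a closed linear subspace of $\bH$ such that
\begin{equation}\label{stable}
\cP g\in\bE,\qquad \cC\big(\bE\cap W^{1,6}(\fD;\R^3)\big)\subset\bE,
\end{equation}
then $\bE=\bH$.
\end{theorem}

\begin{corollary}\label{cheap}
Assume \eqref{par}. Let $g\in\mathcal G$, let $T,h,\fm_0$ be as above, and let $\fm_d\in L^2(0,T;\bL^2(\fD))$. Then
\[
\lim_{\lambda\downarrow0}\ \inf\mathcal J_\lambda(\gamma g,\fm)=\frac12\int_0^T\|\fm_d-\cP\fm_d\|_2^2\dd t,
\]
where the infimum is over $\gamma\in L^2(0,T)$ and the corresponding weak solutions.
\end{corollary}

No class of forces can give a smaller limit. We obtain no bound on the size of $\gamma$, and genericity is asserted only in the topology of $\bL^2(\omega)$. Remark \ref{limits} explains why some profiles must be excluded and why the tracking assertion stops at $p=r$.

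\subsection*{Organization of the paper}
Section \ref{s2} collects the function spaces and operators. Section \ref{s3} defines weak solutions and proves a stability estimate. In Section \ref{s4} we show that the increments attainable in negligible time form a subspace satisfying \eqref{stable}. Section \ref{s5} constructs the profiles and proves Theorem \ref{sat}. Theorem \ref{main} and Corollary \ref{cheap} are proved in Section \ref{s6}.

\section{Mathematical formulation}\label{s2}

\subsection{Functional setting}
Write $\bL^q(O)=L^q(O;\R^3)$. Fields on subsets of $\fD$ are extended by zero. The norm of $\bL^q(\fD)$ is $\|\cdot\|_q$, and $(u,v)=\int_\fD u\cdot v\dd x$. The dot product is extended bilinearly to complex vectors.

Let $\cV$ be the space of solenoidal fields in $C_c^\infty(\fD;\R^3)$. Its closures in $L^2$, $H^1$ and $L^q$ are $\bH$, $\bV$ and $\widetilde\bL^q$, and $\|u\|_\bV=\|\nabla u\|_2$. We put
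\[
\bX=\bH\cap W^{1,6}(\fD;\R^3)\subset C(\overline\fD;\R^3).
\]
Elements of $\bX$ are tangent to $\partial\fD$ but need not vanish there.

\subsection{Linear operators}
For $2\le q<\infty$, the projection $\cP$ is bounded from $\bL^q(\fD)$ onto $\widetilde\bL^q=\bH\cap\bL^q(\fD)$; see \cite[Section III.1]{Ga}. We have $\cP u=u-\nabla\psi$, where $\psi$ solves a Neumann problem. With $\boldsymbol n$ the outer normal,
\begin{equation}\label{neu}
\|\nabla\psi\|_{W^{1,6}(\fD)}\le C\big(\|\nabla\cdot u\|_6+\|u\cdot\boldsymbol n\|_{W^{5/6,6}(\partial\fD)}\big);
\end{equation}
see \cite[Chapter 2]{Gr}. In particular, $\cP$ maps $W^{1,6}$ into $\bX$.

Let $\cA=-\cP\Delta$, with domain $D(\cA)=\bV\cap H^2\subset\bL^\infty(\fD)$. By \cite{FS}, $\cS(t)=e^{-\mu t\cA}$ is a bounded, strongly continuous, analytic semigroup on each $\widetilde\bL^q$, $2\le q<\infty$. Its time derivatives satisfy
\begin{equation}\label{ana}
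\|\cS^{(j)}(t)u\|_q\le Ct^{-j}\|u\|_q,\qquad j=0,1,2 .
\end{equation}

\begin{lemma}\label{osc}
Let $O\subset\fD$ be open, and let $\theta\in C^\infty(O;\R)$ have no critical point. Let $\Pi_\theta(x)$ be the orthogonal projection onto $\nabla\theta(x)^\perp$. For $a\in C_c^\infty(O;\mathbb C^3)$ and $2\le q<\infty$,
\[
\|\cP(e^{in\theta}a)-e^{in\theta}\Pi_\theta a\|_q\to0\qquad(n\to\infty).
\]
For $q=2$ this holds for all $a\in L^2(O;\mathbb C^3)$.
\end{lemma}

\begin{proof}
Write $a=a_1\nabla\theta+\nabla\theta\times a_2$, with $a_1,a_2$ smooth and compactly supported. Up to uniform errors $O(1/n)$, the two parts of $e^{in\theta}a$ are $\nabla(e^{in\theta}a_1)/(in)$ and $\curl(e^{in\theta}a_2)/(in)$. The operator $\cP$ annihilates the first and fixes the second. The last assertion follows by density.
\end{proof}

\subsection{Trilinear form and nonlinear operators}
Let $b(u,v,w)=((u\cdot\nabla)v,w)$ and $\langle\cB(u),w\rangle=b(u,u,w)$. On $\bV$, the form $b$ is antisymmetric in its last two arguments, and
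\begin{equation}\label{lady}
\|\cB(u)\|_{\bV'}\le\|u\|_4^2,\qquad \|u\|_4\le C\|u\|_2^{1/4}\|\nabla u\|_2^{3/4}.
\end{equation}
For vectors and for scalars put $F(u)=|u|^{r-1}u$, so that $\cC(u)=\cP F(u)$. Since $r>2$, we have $F\in C^2$, and $\cC(\bX)\subset\bX$. The derivatives are
\begin{align}
DF(u)&=|u|^{r-1}I+(r-1)|u|^{r-3}u\otimes u,\label{DF}\\
D^2F(u)[a,a]&=(r-1)\big\{2(u\cdot a)a+\big(|a|^2+(r-3)(u\cdot a)^2\big)u\big\}\qquad\text{if }|u|=1.\label{D2F}
\end{align}
Homogeneity gives $D^2F(u)[u,\cdot\,]=(r-1)DF(u)$. We also use the standard inequalities
\begin{equation}\label{mono}
\begin{aligned}
(F(u)-F(v))\cdot(u-v)&\ge2^{1-r}|u-v|^{r+1},\\
|DF(u)-DF(v)|&\le C(|u|+|v|)^{r-2}|u-v|.
\end{aligned}
\end{equation}

\section{State equation}\label{s3}

\subsection{Abstract formulation and weak solutions}
With total force $f$, the projected equation is
\[
\fm'+\cN(\fm)=\cP f,\qquad \cN(u)=\mu\cA u+\cB(u)+\alpha u+\beta\cC(u).
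\]
We shall restart solutions at times chosen in advance. For this purpose we keep track of a possible energy defect.

\begin{definition}\label{weak}
Let $I$ be a compact interval and $f\in L^2(I;\bL^2(\fD))$. A \emph{solution pair} on $I$ consists of
\[
\fm\in C_w(I;\bH)\cap L^2(I;\bV)\cap L^{r+1}(I;\widetilde\bL^{r+1})
\]
and an absolutely continuous function $E$ on $I$, with the following properties.
\begin{enumerate}
\item For every $v\in C^1(I;D(\cA))$, the function $(\fm,v)$ is absolutely continuous, and
\[
(\fm,v)'=(\fm,v')-\mu(\nabla\fm,\nabla v)-b(\fm,\fm,v)-\alpha(\fm,v)-\beta(F(\fm),v)+(f,v).
\]
\item $E(t)\ge\|\fm(t)\|_2^2$ for all $t\in I$, and
\[
\tfrac12E'=-\mu\|\nabla\fm\|_2^2-\alpha\|\fm\|_2^2-\beta\|\fm\|_{r+1}^{r+1}+(f,\fm).
\]
\end{enumerate}
A \emph{weak solution} of \eqref{cbf} is the first component of a solution pair on $[0,T]$ with $f=h+\gamma g$, $\fm(0)=\fm_0$ and $E(0)=\|\fm_0\|_2^2$.
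\end{definition}

Thus a weak solution satisfies the weak formulation and the energy inequality from time zero. The Galerkin method provides such solutions \cite{GM}, and the solutions in \cite{KC} are of this kind. The restriction of a solution pair to a subinterval is again a solution pair. For $a\in\bH$ define
\[
\fd(t;a)=E(t)-2(\fm(t),a)+\|a\|_2^2=\|\fm(t)-a\|_2^2+\big(E(t)-\|\fm(t)\|_2^2\big).
\]

\subsection{Stability estimate}
The next lemma is a version of the classical weak--strong estimate.

\begin{lemma}\label{rel}
Let $(\fm,E)$ be a solution pair on $I$ with force $f$. Let $v\in C^1(I;D(\cA))$ satisfy
\[
v'+\cN(v)=\cP f+R_1+R_2,\qquad R_1\in L^1(I;\bH),\quad R_2\in L^2(I;\bV').
\]
Suppose that $v=U+y$, with $U\in L^2(I;\bL^\infty(\fD))$ and $y\in L^8(I;\bL^4(\fD))$. Then $\fd(t)=\fd(t;v(t))$ satisfies, almost everywhere,
\begin{equation}\label{relineq}
\fd'+c_0\|\fm-v\|_{r+1}^{r+1}\le C_0\big(\|U\|_\infty^2+\|y\|_4^8\big)\fd+\|R_1\|_2(1+\fd)+C_0\|R_2\|_{\bV'}^2 .
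\end{equation}
The constants $c_0,C_0>0$ depend only on $\mu,\beta,r$.
\end{lemma}

\begin{proof}
Put $u=\fm-v$. Definition \ref{weak} and the identity $b(\fm,\fm,v)+b(v,v,u)=b(u,u,v)$ give
\[
\tfrac12\fd'+\mu\|\nabla u\|_2^2+\alpha\|u\|_2^2+\beta(F(\fm)-F(v),u)=b(u,u,v)-\langle R_1+R_2,u\rangle .
\]
By \eqref{lady},
\[
|b(u,u,v)|\le\|U\|_\infty\|u\|_2\|\nabla u\|_2+C\|y\|_4\|u\|_2^{1/4}\|\nabla u\|_2^{7/4}.
\]
Now use Young's inequality, \eqref{mono}, and the bounds $\|u\|_2^2\le\fd$ and $2\|u\|_2\le1+\fd$.
\end{proof}

\section{Fast transfers between states}\label{s4}

Throughout this section, $g\in\bL^2(\omega)$ and $p\in[1,r)$ are fixed.

\subsection{The cost of a transfer}

\begin{definition}\label{transfer}
Let $a,a'\in\bH$ and $\varepsilon\ge0$. A \emph{transfer from $a$ to $a'$ of cost $\varepsilon$} consists of a duration $\tau\in[0,\varepsilon]$ and a control $\gamma\in C_c^\infty(0,\tau)$ with the following property. For every $k\in L^2(0,\tau;\bL^2(\fD))$ and every solution pair on $[0,\tau]$ with force $\gamma g+k$,
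\begin{equation}\label{tr}
1+\fd(\tau;a')+\int_0^\tau\|\fm\|_{r+1}^p\dd t\le\exp\Big(\varepsilon+\int_0^\tau\|k\|_2\dd t\Big)\big(1+\fd(0;a)\big).
\end{equation}
The infimum of these costs is denoted by $\fc(a,a')=\fc_{g,p}(a,a')$.
\end{definition}

The initial state in \eqref{tr} is arbitrary. This lets us compose transfers without uniqueness of solutions.

\begin{lemma}\label{calc}
The cost has the following properties.
\begin{enumerate}
\item[(i)] $\fc(a,a'')\le\fc(a,a')+\fc(a',a'')$.
\item[(ii)] There is a transfer from $a$ to $a'$ of duration zero and cost $\|a-a'\|_2$.
\item[(iii)] The function $g\mapsto\fc_{g,p}(a,a')$ is upper semicontinuous on $\bL^2(\omega)$.
\item[(iv)] Let $v,U,y,R_1,R_2$ be as in Lemma \ref{rel}, with $I=[s_0,s_1]$, $f=\gamma g$ and $\gamma\in C_c^\infty(s_0,s_1)$. Then, with $C_1=C_1(\mu,\beta,r,p)\ge1$,
\begin{equation}\label{costbd}
\fc(v(s_0),v(s_1))\le C_1\int_I\Big(1+\|v\|_{r+1}^p+\|U\|_\infty^2+\|y\|_4^8+\|R_1\|_2+\|R_2\|_{\bV'}^2\Big)\dd t.
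\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), concatenate the controls and apply \eqref{tr} twice. For (ii), note that $\sqrt{\fd(t;a')}\le\sqrt{\fd(t;a)}+\|a-a'\|_2$ and that $s\mapsto\log(1+s^2)$ is $1$-Lipschitz. For (iii), include $\gamma(g'-g)$ in $k$. A transfer for $g$ is then a transfer for $g'$, with cost increased by $\|\gamma\|_{L^1}\|g'-g\|_2$.

For (iv), apply Lemma \ref{rel} with force $\gamma g+k$ and first residual $R_1-\cP k$. Since $p<r+1$,
\[
\|\fm\|_{r+1}^p\le c_0\|\fm-v\|_{r+1}^{r+1}+C(1+\|v\|_{r+1}^p).
\]
Hence $(1+\fd)'+\|\fm\|_{r+1}^p\le(\Gamma+\|k\|_2)(1+\fd)$, where $\Gamma\ge1$ is $C_1$ times the integrand in \eqref{costbd}. Gronwall's inequality gives \eqref{tr} with cost $\int_I\Gamma\dd t$.
\end{proof}

By (i) and (ii), $\fc$ is $1$-Lipschitz in each argument, and
\[
\bE_{g,p}=\{Z\in\bH:\ \fc(a,a+sZ)=0\ \text{ for all }a\in\bH,\ s\in\R\}
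\]
is a closed linear subspace of $\bH$. It suffices to check the defining condition for $a\in\cV$.

\subsection{Increments produced by the actuator and by the drag}

\begin{lemma}\label{first}
If $g\in C_c^\infty(\omega;\R^3)$, then $\cP g\in\bE_{g,p}$.
\end{lemma}

\begin{proof}
Fix $a\in\cV$ and $s\in\R$. Choose $\gamma\in C_c^\infty(0,\tau)$ of constant sign and with integral $s$. Set
\[
v(t)=a+\int_0^t\gamma(t')\cS(t-t')\cP g\dd t'.
\]
Time derivatives can be moved onto $\gamma$, so $v\in C^1([0,\tau];D(\cA))$. As $\tau\to0$, $v$ stays bounded in $\bL^{2r}(\fD)$, and $v(\tau)\to a+s\cP g$ in $\bH$. Apply \eqref{costbd} with
\[
U=0,\quad y=v,\quad R_1=\mu\cA a+\alpha v+\beta\cC(v),\quad R_2=\cB(v).
\]
This gives $\fc(a,v(\tau))=O(\tau)$.
\end{proof}

\begin{proposition}\label{drag}
If $Z\in\bE_{g,p}\cap\bX$, then $\cC(Z)\in\bE_{g,p}$.
\end{proposition}

\begin{proof}
The map $\cC$ is odd and homogeneous. It therefore suffices to prove $\fc(a,a-\beta\cC(Z))=0$ for all such $Z$ and all $a\in\cV$.

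\emph{Step 1: A comparison path.} Let $\zeta_0$ be $1$-periodic, equal to $2$ on $[0,\frac13)$ and to $-1$ on $[\frac13,1)$. It has mean zero, whereas $F(\zeta_0)$ has mean $(2^r-2)/3$. Fix $\eta\in\cV$, $M\ge1$ and $n\in\mathbb N$, and put
\[
\tau=\frac{3M^{-r}}{2^r-2},\qquad \delta=\frac\tau n,\qquad \zeta(t)=M\zeta_0(t/\delta),\qquad \phi(t)=\int_0^tF(\zeta(s))\dd s .
\]
Then $\phi(\tau)=1$ and $\int_0^\tau|F(\zeta)|\dd t\le3$. Let $t_j\in[0,\tau)$ be the jump times of $\zeta$, and let $c_j$ be the jumps, with the convention $\zeta(0-)=0$. On $[0,\tau)$ define
\[
v(t)=a-\phi(t)\eta+\sum_{t_j\le t}c_j\cS(t-t_j)Z,\qquad U=a-\phi\eta+\zeta Z,\qquad y=v-U.
\]

\emph{Step 2: The boundary layer.} We claim that, for fixed $M$,
\begin{equation}\label{layer}
\sup_{t<\tau}\|y(t)\|_{2r}\to0\qquad(n\to\infty).
\end{equation}
We have $y(t)=\int_0^t\zeta(s)\cS'(t-s)Z\dd s$, as an improper integral. The part with $s>t-\delta$ consists of at most three terms $c(\cS(s_1)-\cS(s_2))Z$, where $|c|\le2M$ and $s_1,s_2\le\delta$. It tends to zero by strong continuity.

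For $t>\delta$, put $\Xi(s)=\int_0^s\zeta$, so that $|\Xi|\le M\delta$. The remaining part equals
\[
\Xi(t-\delta)\cS'(\delta)Z+\int_0^{t-\delta}\Xi(s)\cS''(t-s)Z\dd s .
\]
By \eqref{ana}, this linear expression in $Z$ is bounded by $CM\|Z\|_{2r}$, uniformly in $t$ and $\delta$. It is $O(\delta)$ on the domain of the square of the generator, which is dense in $\widetilde\bL^{2r}$. This proves \eqref{layer}.

\emph{Step 3: The cost.} Between the jumps, $v$ is smooth with values in $D(\cA)$, and $v'+\cN(v)=R_1+R_2$, where
\begin{align*}
R_1&=F(\zeta)\big(\beta\cC(Z)-\eta\big)+\mu\cA(a-\phi\eta)+\alpha v+\cP[(U\cdot\nabla)U]+\beta\cP[F(v)-F(\zeta Z)],\\
R_2&=\nabla\cdot(v\otimes v-U\otimes U).
\end{align*}
Apply \eqref{costbd} with $\gamma=0$ on compact intervals between consecutive jumps. Let their endpoints tend to the jump times, using the one-sided continuity of $v$ in $\bH$. The jumps of $v$ are multiples of $Z$ and cost nothing. Also
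\[
v(0)=a+2MZ,\qquad v(\tau-)=a-\eta-MZ+y(\tau-).
\]
Thus $\fc(a,a-\eta)$ is at most $\|y(\tau-)\|_2$ plus the right-hand side of \eqref{costbd} over $(0,\tau)$.

Since $Z\in\bX$, we have
\[
\|U\|_\infty+\|\nabla U\|_2\le CM,\qquad \|F(U)-F(\zeta Z)\|_2\le CM^{r-1},
\]
with $C$ independent of $M$ and $n$. Letting $n\to\infty$ and using \eqref{layer}, we obtain
\[
\fc(a,a-\eta)\le3C_1\|\beta\cC(Z)-\eta\|_2+CM^{-r}\big(M^p+M^2+M^{r-1}\big).
\]
The last term vanishes as $M\to\infty$, because $r>\max\{p,2\}$. Finally, let $\eta\to\beta\cC(Z)$ in $\bH$.
\end{proof}

\section{Saturation by a single profile}\label{s5}

\subsection{Construction of the profiles}
Each profile will be the sum of a background field and a small ring. We ask the following of the background.

\begin{hypothesis}\label{hyp}
The field $g_0$ belongs to $C_c^\infty(\omega;\R^3)$, and there is a ball $B\subset\omega$ in which $Z_0=\cP g_0$ vanishes and $w=\cC(Z_0)$ is not constant.
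\end{hypothesis}

\begin{lemma}\label{dense}
The fields satisfying Hypothesis \ref{hyp} are dense in $\bL^2(\omega)$.
\end{lemma}

\begin{proof}
Let $g_*\in C_c^\infty(\omega;\R^3)$ and $x_*\in\omega$. Near $x_*$ we have $\cP g_*=\curl\Psi$, with $\Psi$ smooth and $\Psi(x_*)=0$. Let $\chi$ be a cutoff equal to one near the origin. For small $\delta$, the field $\curl(\chi((x-x_*)/\delta)\Psi)$ lies in $\cV$, is supported in $\omega$, and has $L^2$ norm $O(\delta^{3/2})$. After subtracting it from $g_*$, we may assume that $\cP g_*$ vanishes in a ball contained in $\omega$. Choose two balls $B,B'$ whose closures are disjoint and lie in this ball.

There is $u\in\cV$, supported in $B'$, with $\int F(u)\dd x\ne0$. Indeed, take $0\ne\chi_1\in C_c^\infty(B')$ with $\chi_1\ge0$, and a smooth periodic function $\Xi$ such that $F(\Xi')$ has nonzero mean. Then
\[
u=n^{-1}\curl\big(\chi_1\Xi(nx_2)e_3\big)=\chi_1\Xi'(nx_2)e_1+O(1/n)
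\]
has this property for large $n$.

We claim that $\cC(u)=F(u)-\nabla\psi$ is not constant in $B$. The function $\psi$ is harmonic in the connected set $\fD\setminus\overline{B'}$. If the claim failed, $\nabla\psi$ would be constant there. It would then be zero there, since it is tangent to $\partial\fD$. This gives $\int\nabla\psi\dd x=0$. Every element of $\bH$ has integral zero, so $\int F(u)\dd x=0$, a contradiction.

Finally, $\cC(\cP g_*+su)=\cC(\cP g_*)+s^r\cC(u)$ is constant in $B$ for at most one $s>0$. We take $g_0=g_*+su$ with any other small $s$.
\end{proof}

Fix $g_0$ as in Hypothesis \ref{hyp}. In $B$, the field $w$ is the gradient of a harmonic function, so $\Delta|w|^2=2|\nabla w|^2\not\equiv0$. Choose $x_0\in B$ with $\nabla|w|^2(x_0)\ne0$, and put
\[
w_0=w(x_0),\qquad K=\nabla w(x_0)=K^{\top},\qquad \ell=Kw_0\ne0.
\]
Next choose a unit vector $\nu$ such that
\begin{equation}\label{axis}
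\begin{gathered}
\ell\cdot\nu\ne0,\qquad (w_0\cdot\nu)(\ell\cdot\nu)\ne w_0\cdot\ell,\\
(r+1)\,\ell\cdot\nu\ne(r-1)(w_0\cdot\nu)(K\nu\cdot\nu).
\end{gathered}
\end{equation}
This is possible because each condition excludes the zero set of a nontrivial analytic function on the sphere. For the first two conditions this is clear. If the third failed for all $\nu$, then the choice $\nu\perp w_0$ would give $\ell=cw_0$ with $c\ne0$. The choice $\nu=w_0/|w_0|$ would then give $r+1=r-1$.

Take coordinates with origin $x_0$ and $e_3=\nu$. Write $x=(x',x_3)$ and $e_\varphi=(-x_2,x_1,0)/|x'|$. Let $\langle\cdot\rangle$ denote the average of a scalar function over the circles around the axis. Put
\[
\cR_1=\{(|x'|-3)^2+x_3^2\le1\}.
\]
Fix a smooth axisymmetric function $\chi_0$, compactly supported away from the axis, with $0\le\chi_0\le1$ and $\{\chi_0=1\}=\cR_1$. For $\Lambda>\|Z_0\|_\infty$ and small $\epsilon>0$, define
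\begin{equation}\label{profile}
g=g_0+\Lambda\chi_0(x/\epsilon)e_\varphi,\qquad \cR=\epsilon\cR_1.
\end{equation}
We take $\epsilon$ so small that the added field is supported in $B$. Near $\cR$ consider the functions
\[
f_1=w\cdot e_\varphi,\quad f_2=|w|^2,\quad f_3=\langle f_2\rangle,\quad f_4=\langle f_2^2\rangle,\quad \theta=\langle f_2+(r-1)f_1^2\rangle .
\]

\begin{lemma}\label{sep}
For all sufficiently small $\epsilon$, the function $\theta$ has no critical point on $\cR$, and $f_1,\dots,f_4$ separate the points of $\cR$.
\end{lemma}

\begin{proof}
Put $x=\epsilon y$. All expansions below hold in $C^1$ on a neighborhood of $\cR_1$. From $w=w_0+\epsilon Ky+O(\epsilon^2)$ we get
\begin{align*}
\langle f_2\rangle&=|w_0|^2+2\epsilon\ell_3y_3+O(\epsilon^2),\\
\langle f_1^2\rangle&=\tfrac12|w_0'|^2+\epsilon(\ell_3-w_{0,3}K_{33})y_3+O(\epsilon^2).
\end{align*}
The coefficient of $\epsilon y_3$ in $\theta$ is $(r+1)\ell_3-(r-1)w_{0,3}K_{33}$. It is nonzero by \eqref{axis}, which proves the first assertion. Moreover,
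\[
\Big(f_1,\ \frac{f_2-|w_0|^2}{2\epsilon},\ \frac{f_3-|w_0|^2}{2\epsilon},\ \frac{f_4-f_3^2}{2\epsilon^2}\Big)\longrightarrow
\Big(\frac{(w_0\times e_3)\cdot y}{|y'|},\ \ell\cdot y,\ \ell_3y_3,\ |\ell'|^2|y'|^2\Big).
\]
By \eqref{axis}, $\ell_3\ne0$ and $w_0'\cdot\ell'\ne0$. Hence the last two components of the limit determine $y_3$ and $|y'|$. The first two then determine two independent linear forms of $y'$. The limit thus has a smooth left inverse and is an embedding. Its small $C^1$ perturbations are injective on the compact set $\cR_1$.
\end{proof}

Let $\mathcal G_0$ be the set of all profiles \eqref{profile} for which the conclusions of Lemma \ref{sep} hold. Since $\|g-g_0\|_2=O(\epsilon^{3/2})$, Lemma \ref{dense} shows that $\mathcal G_0$ is dense in $\bL^2(\omega)$.

\subsection{Multipliers}
For the rest of the section, let $g\in\mathcal G_0$ and let $\bE$ satisfy \eqref{stable}. The closure of $\bE\cap\bX$ also satisfies \eqref{stable}. We may therefore assume that $\bE\cap\bX$ is dense in $\bE$. We write $\bE^\perp$ for the orthogonal complement in $\bH$, and use the letter $\bE$ also for the complexification.

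A bounded matrix function $\sM$ is a \emph{multiplier} if $\cP(\sM u)\in\bE$ for all $u\in\bE$. Multipliers form a linear space containing $I$.

\begin{lemma}\label{mult}
If $W\in\bE\cap\bX$ is real and $a\in\bE$ is bounded, then $DF(W)$ and $D^2F(W)[a,\cdot\,]$ are multipliers.
\end{lemma}

\begin{proof}
For real $a,u\in\bE\cap\bX$, differentiate $\cC(W+sa+tu)\in\bE$ at $s=t=0$. This gives $\cP(DF(W)u)\in\bE$ and $\cP(D^2F(W)[a,u])\in\bE$. The first inclusion extends to $u\in\bE$ by density. For fixed $u\in\bE\cap\bX$, the second extends to all $a\in\bE$, because $u$ is bounded. For fixed bounded $a\in\bE$, it then extends to all $u\in\bE$. The complex case follows by linearity.
\end{proof}

\subsection{Saturation in the ring}

\begin{proposition}\label{ring}
Every $v\in\bE^\perp$ vanishes almost everywhere in $\cR$.
\end{proposition}

\begin{proof}
Put
\[
\be=\mathbf 1_\cR e_\varphi,\qquad Z=\cP g/\Lambda=Z_0/\Lambda+\chi_0(x/\epsilon)e_\varphi .
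\]
Then $Z=e_\varphi$ on $\cR$ and $|Z|<1$ elsewhere. The two summands of $Z$ have disjoint supports, and $\chi_0(x/\epsilon)^re_\varphi\in\bH$. Hence the field $W=\Lambda^r(\cC(Z)-Z)\in\bE\cap\bX$ equals $w$ on $\cR$. The matrices $\sM_s=DF(Z+sW)$ are multipliers. By \eqref{DF}, uniformly on $\cR$,
\begin{equation}\label{taylor}
\sM_s\be\cdot\be=r+r(r-1)f_1\,s+\frac{(r-1)(r-2)}2\big(f_2+(r-1)f_1^2\big)s^2+O(s^3).
\end{equation}

\emph{Step 1: The top eigenspace.} The operator $Lu=\cP(DF(Z)u)$ is self-adjoint on $\bH$, preserves $\bE$, and satisfies $0\le L\le r$. By \eqref{DF}, equality $(Lu,u)=r\|u\|_2^2$ holds exactly when $u=\psi\be$ for a scalar function $\psi$. Such a field belongs to $\bH$ exactly when $\psi$ is axisymmetric. The orthogonal projection of $\bL^2(\fD)$ onto this eigenspace is
\[
\cP_\cR u=\langle u\cdot\be\rangle\be,\qquad\text{and}\qquad \cP_\cR\cP=\cP_\cR.
\]
By the spectral theorem, $(L/r)^n\to\cP_\cR$ strongly on $\bH$. Therefore $\cP_\cR\bE\subset\bE$.

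Let $\mathscr A$ be the set of axisymmetric $\psi\in C(\cR;\mathbb C)$ with $\psi\be\in\bE$. It is a uniformly closed linear space, and it contains $1$ because $\cP_\cR Z=\be$. For $\psi\in\mathscr A$,
\[
\cP_\cR\cP(\sM_s\psi\be)=\langle\sM_s\be\cdot\be\rangle\psi\be .
\]
Thus $\mathscr A$ is invariant under multiplication by $\langle\sM_s\be\cdot\be\rangle$ and by its Taylor coefficients in $s$. By \eqref{taylor} and $r>2$, it is invariant under multiplication by $\theta$. In particular,
\[
e^{in\theta}\in\mathscr A\qquad(n\in\mathbb Z).
\]
By Lemma \ref{mult}, each $\psi\in\mathscr A$ also defines a multiplier
\begin{equation}\label{Mpsi}
\sM^\psi=\frac{D^2F(Z)[\psi\be,\cdot\,]}{r(r-1)}=\frac\psi r\,\mathbf 1_\cR DF(e_\varphi),\qquad \sM^\psi\be=\psi\be .
\end{equation}

\emph{Step 2: Products at high frequency.} Define
\[
\mathscr B=\big\{\chi\in C(\cR;\mathbb C):\ \dist_{L^2}(e^{in\theta}\chi\be,\bE)\to0\text{ as }n\to\infty\big\}.
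\]
This is a uniformly closed linear space containing $1$. We claim that, for $\chi\in\mathscr B$:
\begin{enumerate}
\item[(a)] $(\sM\be\cdot\be)\chi\in\mathscr B$ for each multiplier $\sM$ whose restriction to $\cR$ is continuous;
\item[(b)] $\cP(\chi\be)\in\bE$ and $\langle\chi\rangle\in\mathscr A$.
\end{enumerate}
Choose $u_n\in\bE$ with $u_n=e^{in\theta}\chi\be+o(1)$ in $L^2$. Lemmas \ref{osc} and \ref{sep} give
\[
\cP(\sM u_n)=e^{in\theta}\chi\,\Pi_\theta\sM\be+o(1).
\]
The multiplier $\sM_*=(DF(Z)-I)/(r-1)$ equals $e_\varphi\otimes e_\varphi$ on $\cR$. Also $\Pi_\theta\be=\be$, since $\theta$ is axisymmetric. A second use of Lemma \ref{osc} gives
\[
\bE\ni\cP\big(\sM_*\cP(\sM u_n)\big)=e^{in\theta}(\sM\be\cdot\be)\chi\be+o(1),
\]
which proves (a). For (b), apply the uniformly bounded multipliers \eqref{Mpsi} with $\psi=e^{-in\theta}$ to $u_n$. The resulting elements of $\bE$ converge to $\cP(\chi\be)$. Then apply $\cP_\cR$.

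By (a) and \eqref{taylor}, $\mathscr B$ is invariant under multiplication by $f_1$ and $f_2$. So $f_2,f_2^2\in\mathscr B$, and (b) gives $f_3,f_4\in\mathscr A$. By (a) and \eqref{Mpsi}, $\mathscr B$ is invariant under multiplication by $f_3$ and $f_4$ as well. It therefore contains all polynomials in the real functions $f_1,\dots,f_4$. Lemma \ref{sep} and the Stone--Weierstrass theorem yield $\mathscr B=C(\cR;\mathbb C)$. By (b),
\begin{equation}\label{azi}
\cP(\chi\be)\in\bE\qquad\text{for all }\chi\in C(\cR).
\end{equation}

\emph{Step 3: The other components.} Let $v\in\bE^\perp$. By \eqref{azi}, $v\cdot e_\varphi=0$ in $\cR$. Take a unit vector $\xi\ne\pm e_3$ and a real $\chi\in C_c^\infty(\operatorname{int}\cR)$. The fields $u_n=\cP(\chi\cos(n\xi\cdot x)\be)$ belong to $\bE\cap\bX$. By Lemma \ref{osc},
\[
u_n=\chi\cos(n\xi\cdot x)\,a+o(1)\quad\text{in }L^4,\qquad a=e_\varphi-(\xi\cdot e_\varphi)\xi .
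\]
Lemma \ref{mult} gives $(D^2F(Z)[u_n,u_n],v)=0$. Passing to the limit and using \eqref{D2F}, we find
\[
0=\int_\cR\chi^2(e_\varphi\cdot a)(a\cdot v)\dd x=-\int_\cR\chi^2\big(1-(\xi\cdot e_\varphi)^2\big)(\xi\cdot e_\varphi)(\xi\cdot v)\dd x .
\]
Since $\chi$ is arbitrary and $\xi\cdot e_\varphi\notin\{0,\pm1\}$ almost everywhere, $\xi\cdot v=0$ in $\cR$. Three independent choices of $\xi$ finish the proof.
\end{proof}

\subsection{Propagation to the whole domain}

\begin{proposition}\label{uc}
Let $z\in\fD$ and $0<d<D=\dist(z,\partial\fD)$. Suppose that all elements of $\bE^\perp$ vanish in the ball $B_d(z)$. Then every $v\in\bE^\perp$ satisfies
\[
(x-z)\cdot v(x)=0\quad\text{a.e. in }B_\varrho(z),\qquad \varrho=(d^rD)^{1/(r+1)}\in(d,D).
\]
\end{proposition}

\begin{proof}
Take $z=0$, with spherical coordinates $(\rho,\vartheta,\varphi)$ and frame $(e_\rho,e_\vartheta,e_\varphi)$. Fix $v\in\bE^\perp$, an integer $l\ge1$, and an element $Y$ of the space $\mathcal Y_l$ of complex spherical harmonics of degree $l$. Constants may depend on these data and on $d,D$, but not on $n$.

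\emph{Step 1: Harmonic gradients in $\bE$.} For $n\ge1$, the function
\[
\Phi_n=\rho^{-n-1}\sin^n\vartheta\,e^{in\varphi}
\]
is harmonic in $\R^3\setminus\{0\}$. Interior estimates on balls of radius $|x|/(2n)$ give $|\nabla^j\Phi_n|\le Cn^j|x|^{-n-1-j}$ for $j=1,2$. Homogeneity gives $\curl(x\times\nabla\Phi_n)=n\nabla\Phi_n$. Let $\chi\in C_c^\infty(B_d)$ equal one near the origin, and set
\[
Z_n=\cP\big[n^{-1}\curl\big((1-\chi)\,x\times\nabla\Phi_n\big)\big].
\]
Outside $B_d$, the field in brackets agrees with $\nabla((1-\chi)\Phi_n)$. It is therefore orthogonal to $\bE^\perp$, and the real and imaginary parts of $Z_n$ lie in $\bE\cap\bX$. The field in brackets is also solenoidal, so \eqref{neu} gives
\begin{equation}\label{close}
|Z_n-\nabla\Phi_n|\le Cn^2D^{-n},\qquad |Z_n|+|\nabla\Phi_n|\le Cn^2d^{-n}\qquad\text{in }\fD\setminus B_d .
\end{equation}

The field
\[
G_n=DF(\re\nabla\Phi_n)\nabla\Phi_{2n+l}
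\]
is homogeneous of degree $-\kappa_n$, where $\kappa_n=(r+1)n+2r+l$. Lemma \ref{mult} gives $(DF(\re Z_n)Z_{2n+l},v)=0$. By \eqref{mono} and \eqref{close},
\[
|(G_n,v)|\le Cn^C\big(d^{-rn}D^{-n}+d^{-(r-1)n}D^{-2n}\big)\le Cn^C\varrho^{-\kappa_n}.
\]
The same argument applies to the functions $\Phi_n\circ Q^{-1}$, uniformly in $Q\in O(3)$. With $G_n^Q(x)=QG_n(Q^{-1}x)$, it gives
\begin{equation}\label{small}
|(G_n^Q,v)|\le Cn^C\varrho^{-\kappa_n}\qquad(Q\in O(3)).
\end{equation}

\emph{Step 2: Averaging over $O(3)$.} Let $\nabla_S$ be the gradient on the unit sphere. The space $L^2(S^2;\mathbb C^3)$ is the orthogonal sum of the spaces $\mathcal Y_je_\rho$, $\nabla_S\mathcal Y_j$ and $e_\rho\times\nabla_S\mathcal Y_j$. As representations of $O(3)$, only $\mathcal Y_le_\rho$ and $\nabla_S\mathcal Y_l$ are equivalent to $\mathcal Y_l$. The others have a different dimension or the opposite parity.

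Put $Y_0=\sin^l\vartheta\,e^{il\varphi}$. For the normalized Haar measure, Schur's orthogonality relations give
\begin{equation}\label{schur}
(2l+1)\int_{O(3)}\Big(\int_{S^2}Y\,\overline{Y_0\circ Q^{-1}}\Big)G_n^Q\dd Q=\rho^{-\kappa_n}\big(A_nYe_\rho+B_n\nabla_SY\big),
\end{equation}
where
\[
A_n=\int_{S^2}G_n\cdot\overline{Y_0}\,e_\rho,\qquad B_n=\frac1{l(l+1)}\int_{S^2}G_n\cdot\nabla_S\overline{Y_0}.
\]
The field $v\in\bH$ vanishes near the origin. It is therefore orthogonal to
\[
\nabla(\rho^{1-\kappa_n}Y)=\rho^{-\kappa_n}\big((1-\kappa_n)Ye_\rho+\nabla_SY\big).
\]
Combining this with \eqref{small} and \eqref{schur}, we obtain
\begin{equation}\label{mom}
\big|A_n+(\kappa_n-1)B_n\big|\,\Big|\int_\fD\rho^{-\kappa_n}Y\,v\cdot e_\rho\dd x\Big|\le Cn^C\varrho^{-\kappa_n}.
\end{equation}

\emph{Step 3: A lower bound for the coefficient.} On $S^2$,
\[
\nabla\Phi_n=n\sin^{n-1}\vartheta\,e^{in\varphi}\zeta_n,\qquad \zeta_n=-\big(1+\tfrac1n\big)\sin\vartheta\,e_\rho+\cos\vartheta\,e_\vartheta+ie_\varphi,
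\]
and $\nabla_S\overline{Y_0}=l\sin^{l-1}\vartheta\,e^{-il\varphi}(\cos\vartheta\,e_\vartheta-ie_\varphi)$. Identify vectors with their components in the moving frame, and substitute $s=n\varphi$. This gives
\[
A_n=\int_0^\pi\Omega_n\sin^l\vartheta\;V_n\cdot e_\rho\dd\vartheta,\qquad
B_n=\frac1{l+1}\int_0^\pi\Omega_n\sin^{l-1}\vartheta\;V_n\cdot(\cos\vartheta\,e_\vartheta-ie_\varphi)\dd\vartheta,
\]
where
\[
\Omega_n=n^{r-1}(2n+l)(\sin\vartheta)^{(r-1)(n-1)+2n+l},\qquad V_n=\int_0^{2\pi}e^{2is}DF\big(\re(e^{is}\zeta_n)\big)\zeta_{2n+l}\dd s .
\]
Uniformly in $\vartheta$, the vectors $\zeta_n$ converge to a vector $\zeta$ with $\zeta\cdot\zeta=0$ and $\zeta\cdot\bar\zeta=2$. Thus $|\re(e^{is}\zeta)|=1$, and \eqref{DF} gives
\[
V_n\to\frac{\pi(r-1)}2(\bar\zeta\otimes\bar\zeta)\zeta=\pi(r-1)\bar\zeta\qquad\text{uniformly}.
\]
The weights $\Omega_n$ concentrate at $\vartheta=\pi/2$, where $\bar\zeta=-e_\rho-ie_\varphi$. The numbers $c_n=\pi(r-1)\int_0^\pi\Omega_n\dd\vartheta$ are of order $n^{r-1/2}$, and
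\[
A_n/c_n\to-1,\qquad B_n/c_n\to-1/(l+1).
\]
Hence the first factor in \eqref{mom} is at least one for large $n$.

\emph{Step 4: A moment problem.} The region $\rho>\varrho$ contributes $O(\varrho^{-\kappa_n})$ to the integral in \eqref{mom}. Put $v_Y(\rho)=\rho^2\int_{S^2}Y\,v(\rho\,\cdot)\cdot e_\rho$. Then
\[
\int_d^\varrho(\varrho/\rho)^{\kappa_n}v_Y(\rho)\dd\rho=O(n^C).
\]
Substitute $t=(\varrho/\rho)^{r+1}$. We get $\int_1^{t_*}t^n\psi(t)\dd t=O(n^C)$, where $t_*>1$ and $\psi\in L^1(1,t_*)$ is $v_Y$ times a positive factor independent of $n$. For $|\sigma|>t_*$,
\[
\int_1^{t_*}\frac{\psi(t)}{\sigma-t}\dd t=\sum_{n\ge0}\sigma^{-n-1}\int_1^{t_*}t^n\psi(t)\dd t .
\]
The series converges for $|\sigma|>1$, so the Cauchy transform of $\psi$ has no jump across $(1,t_*)$. The Stieltjes inversion formula gives $\psi=0$.

Thus $v_Y=0$ almost everywhere on $(d,\varrho)$. The radius $\varrho$ does not depend on $l$, so this holds for all spherical harmonics of positive degree. It also holds for degree zero, since $v$ is solenoidal in $B_D$. We conclude that $v\cdot e_\rho=0$ in $B_\varrho$.
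\end{proof}

\subsection{Proof of Theorem \ref{sat}}
Let $O$ be the largest open subset of $\fD$ in which all elements of $\bE^\perp$ vanish almost everywhere. It is nonempty by Proposition \ref{ring}. Suppose that $O\ne\fD$. Since $\fD$ is connected, there is $z_0\in O$ with
\[
d(z_0):=\dist(z_0,\fD\setminus O)<\dist(z_0,\partial\fD).
\]
The first distance is attained at some $y\in\fD\setminus O$.

Apply Proposition \ref{uc} at points $z$ near $z_0$, with $d=d(z)$. The radius $\varrho(z)$ is continuous, and $\varrho(z_0)>|y-z_0|$. So all the balls $B_{\varrho(z)}(z)$ contain a fixed neighborhood of $y$. In this neighborhood, $(x-z)\cdot v(x)=0$ for every $v\in\bE^\perp$. Four affinely independent choices of $z$ give $v=0$ there. This contradicts $y\notin O$. Hence $O=\fD$ and $\bE=\bH$. \qed

\section{Controllability and velocity tracking}\label{s6}

\subsection{Proof of Theorem \ref{main}}

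\emph{Step 1: The set $\mathcal G$.} Choose exponents $1\le p_n<r$ with $p_n\to r$, and a countable dense set $\mathcal D\subset\bH$. Define
\[
\mathcal G=\{g\in\bL^2(\omega):\ \fc_{g,p_n}(a,a')=0\ \text{ for all $n$ and all }a,a'\in\mathcal D\}.
\]
This is a $G_\delta$ set by Lemma \ref{calc}(iii). If $g\in\mathcal G_0$, then $\bE_{g,p_n}$ satisfies \eqref{stable}, by Lemma \ref{first} and Proposition \ref{drag}. Theorem \ref{sat} gives $\bE_{g,p_n}=\bH$. Hence $\mathcal G$ contains the dense set $\mathcal G_0$, which does not depend on $\mu,\alpha,\beta$.

Now fix $g\in\mathcal G$. By Lipschitz continuity, each $\fc_{g,p_n}$ vanishes on $\bH\times\bH$. By density, we may assume that $\fm_d$ is a right-continuous step function with values in $\cV$. By H\"older's inequality, we may then assume that $q=r+1$ and that $p$ is one of the $p_n$.

\emph{Step 2: Free motion between grid times.} Let $0<\sigma<1$. Choose a continuous function $\Upsilon$ on $[0,T]$, with values in a finite-dimensional subspace of $\cV$, such that
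\[
\|\Upsilon-(\cP h-\cN(\fm_d))\|_{L^1(0,T;\bH)}\le\sigma .
\]
Take a partition $0=t_0<\dots<t_N=T$ containing the jump times of $\fm_d$, and set
\[
v(t)=\fm_d(t)+\int_{t_j}^t\Upsilon(s)\dd s,\qquad t_j\le t<t_{j+1}.
\]
As the mesh tends to zero, $v-\fm_d\to0$ in $C^2(\overline\fD)$, uniformly in time. Let $R_1=v'+\cN(v)-\cP h$ be the residual between grid times. We fix a partition for which
\[
\sup_t\|v-\fm_d\|_\infty\le\sigma,\qquad \int_0^T\|R_1\|_2\dd t\le2\sigma .
\]

\emph{Step 3: Transfers at grid times.} Put $v(0-)=\fm_0$ and $v(T)=\fm_T$. For a small $\varepsilon'>0$ and $0\le j\le N$, choose a transfer from $v(t_j-)$ to $v(t_j)$ of cost $\varepsilon'$. Let $\tau_j\le\varepsilon'$ be its duration. Place its control on $[t_j,t_j+\tau_j]$ if $j<N$, and on $[T-\tau_N,T]$ if $j=N$. These intervals are disjoint for small $\varepsilon'$. Let $J$ be their union, and put $\gamma=0$ outside $J$. Then $\gamma\in C_c^\infty(0,T)$.

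The path $v$ is Lipschitz in $\bH$ between grid times. By Lemma \ref{calc}(ii), the same controls are transfers of cost $O(\varepsilon')$ from $v(t_j-)$ to $v(t_j+\tau_j)$ for $j<N$, and from $v((T-\tau_N)-)$ to $\fm_T$. Choose $\varepsilon'$ so small that the sum of these costs and of $\int_J\|h\|_2\dd t$ is at most $\sigma$. In particular, $|J|\le\sigma$.

Let $\fm$ be any weak solution with this control. On each interval below, let $\fd_{\rm in}$ and $\fd_{\rm out}$ be the values of $\fd$ relative to its initial and final reference states. On a transfer interval $I$, inequality \eqref{tr} with $k=h$ gives
\[
\fd_{\rm out}+\int_I\|\fm\|_{r+1}^p\dd t\le e^{\delta_I}(\fd_{\rm in}+\delta_I),
\]
where $\delta_I$ is the cost plus $\int_I\|h\|_2\dd t$. On an interval $I$ between two transfers, Lemma \ref{rel} with $U=v$ and $y=0$ gives
\[
\fd_{\rm out}+c_0\int_I\|\fm-v\|_{r+1}^{r+1}\dd t\le e^{C_2|I|+\delta_I}(\fd_{\rm in}+\delta_I),
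\]
where now $\delta_I=\int_I\|R_1\|_2\dd t$. The constant $C_2=C_0(1+\sup_t\|\fm_d\|_\infty)^2$ does not depend on $\sigma$.

We have $\fd(0;\fm_0)=0$ and $\sum_I\delta_I\le3\sigma$. Applying the two inequalities in succession gives
\[
\|\fm(T)-\fm_T\|_2^2+\int_J\|\fm\|_{r+1}^p\dd t+c_0\int_{(0,T)\setminus J}\|\fm-v\|_{r+1}^{r+1}\dd t\le3\sigma e^{C_2T+3}.
\]
Since also $|J|\le\sigma$ and $\|v-\fm_d\|_\infty\le\sigma$ for $t<T$, the theorem follows by taking $\sigma$ small. \qed

\subsection{Proof of Corollary \ref{cheap}}
For $\fm(t)\in\bH$ we have
\[
\|\fm-\fm_d\|_2^2=\|\fm-\cP\fm_d\|_2^2+\|\fm_d-\cP\fm_d\|_2^2,
\]
which gives the lower bound. For the upper bound, apply Theorem \ref{main} with $p=q=2$ and target $\cP\fm_d$. Keep the resulting control fixed and let $\lambda\to0$. Then let $\varepsilon\to0$. \qed

\begin{remark}\label{limits}
Let $h=0$.

(1) Some profiles with $\cP g\ne0$ must in general be excluded. Suppose that $\fD$ and $g$ are invariant under a reflection, and that $r=3$, $2\beta\mu>1$ and $\fm_0=0$. The weak solution is then unique \cite{GM}, so it keeps this symmetry for every $\gamma$.

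(2) Suppose that $\fD\setminus\overline\omega$ is nonempty. Take $0\ne u\in\cV$ supported there, and a nonzero $\chi\in C_c^\infty(0,T)$ with $\chi\ge0$. Test the equation with $\chi u$ and move all derivatives onto the test function. The resulting functional of $\fm$ is continuous on $L^{\max\{2,r\}}(\fD\times(0,T))$. It vanishes on every state produced by a force supported in $\omega$. At the stationary field $u$, however, its value is
\[
\big(\mu\|\nabla u\|_2^2+\alpha\|u\|_2^2+\beta\|u\|_{r+1}^{r+1}\big)\int_0^T\chi\dd t>0 .
\]
Hence the tracking assertion of Theorem \ref{main} fails for $p=q=r$. By the same argument, Corollary \ref{cheap} fails for $1\le r\le2$ and for the NSEs. We do not know whether one actuator suffices for approximate controllability at the final time in these cases.
\end{remark}

\end{document}
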